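# OPTIMAL GRAPH SAMPLING WITH NODE FEATURES FOR CLASSIFYING SPARSE BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling-based graph classifiers usually draw subgraphs by a rule that ignores node features. We find a rule with the optimal cost exponent for a basic task: deciding whether the edges of a sparse $n$-node block model depend on the observed features alone, or also on hidden labels that leave local statistics unchanged. The model is fixed and known, with finitely many types and positive connection rates. The cost is governed by the growth exponent $\gamma$ of a family of matrix products. If $\gamma>4$, a sampler that follows the paths of largest product norm classifies with $n^{\gamma/(2\gamma-4)+o(1)}$ neighborhood queries, and no adaptive algorithm has a smaller exponent. If $\gamma<4$, every adaptive algorithm needs $\Omega(n)$ queries. Moreover, for every $\varepsilon>0$ there is a model where $n^{1/2+\varepsilon}$ queries suffice, but every sampler that ignores features needs $\Omega(n)$, even if the classifier then sees all the features.

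***Index Terms***— Graph sampling, Node features, Stochastic block model, Query complexity

## 1. INTRODUCTION

A large graph is expensive to read, so one would like to classify it from a few sampled subgraphs. The graphlet kernel [2] does this with a histogram of isomorphism types. Graph Sampling and Averaging, or GSA-$\varphi$ [1], allows any sampler and any map $\varphi$. It averages $\varphi$ over the samples and applies a linear classifier.

### 1.1. Graph classification by sampling

The authors of [1] make $\varphi$ cheap with optical hardware, after which the cost lies in the sampling. They compare uniform and random walk samplers on block models with equal expected degrees. Their main open point is the use of node features, and they suggest combining these with the embedding after sampling.

This leaves three questions. Which sampler is best? How much of the graph must it read? Is it enough to use the features after sampling? We answer them for sparse block models in which one class is explained by the features and the other has additional hidden structure.

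### 1.2. Related work

Earlier work falls into three groups. The first reads the whole graph. For two symmetric communities with mean degree $d$ and second eigenvalue $\lambda$, the detection threshold is $d\lambda^2=1$ [4], and a version with observed edge labels is studied in [5]. Our statistic borrows self-avoiding paths from [6]. From the sphere comparison method [7] it borrows the comparison of neighborhoods through held-out edges. The quantity $d\lambda^4$ already appears in a sufficient condition of [7].

The second group tests cluster structure in sublinear time. Testing expansion needs $\Omega(\sqrt n)$ queries [8], and cluster testers count collisions of random walks [9, 10] or of trees of walks [11]. The closest result is in [10]: detecting parities with small noise rate $\epsilon$ on a random regular graph takes $n^{1/2+\Theta(\epsilon)}$ queries. That bound leaves the constant in the exponent open and does not involve node features. See also [12] on noise and the birthday scale.

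The third group concerns adaptivity. An adaptive algorithm destroys the orthogonality on which the second moment method rests, a difficulty discussed for dense graphs in [13]. Our remedy is modeled on the two-point proof of Bonami's inequality [14].

**Contribution.** For the models of Section 2.2, we give:

- a feature-guided sampler with which GSA-$\varphi$ attains the optimal query exponent among all adaptive algorithms when $\gamma>4$;
- a linear lower bound, with no logarithmic or $n^{o(1)}$ loss, when $\gamma<4$;
- a nearly quadratic separation between using features during sampling and using them afterwards.

## 2. BACKGROUND

Throughout, $C$ and $c$ are positive constants that may change from line to line, and "w.h.p." means with probability tending to 1.

### 2.1. Graph sampling

A *query* at a node returns its list of neighbors. An algorithm may be randomized and adaptive. Its *advantage* is the absolute difference between its probabilities of answering "class 1" under the two classes. For example, $s$ uniform or random walk graphlets of size $k$ cost at most $sk$ queries.

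In the lower bounds, all node features are given for free. Our algorithm reads only the features of the nodes it meets. An algorithm is *blind* if it chooses its queries without looking at features, although its final answer may use them.

### 2.2. Block models with node features

Each of $n$ nodes has an independent *type* $\sigma_v$, drawn from a law $\mu$ of full support on a finite set $\Omega$. We observe only the *feature* $a_v=a(\sigma_v)$. Let $\pi$ be the law of the feature, and $\mu_a$ the law of the type given feature $a$.

Fix a symmetric matrix $Q>0$ indexed by features and a symmetric matrix $\Delta>-1$ indexed by types. Put $d=\max(1,\max Q)$. Given the types, the edge indicators $A_{uv}$ are independent, with mean

$$p_{uv}=Q(a_u,a_v)/n\ \text{ in class 0},\qquad p_{uv}\big(1+\Delta(\sigma_u,\sigma_v)\big)\ \text{ in class 1}.$$

We assume

$$\sum_{\sigma'}\Delta(\sigma,\sigma')\mu_b(\sigma')=0\quad\text{for all }\sigma,b. \tag{1}$$

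This is the only nontrivial case. If (1) fails, some count of neighbors by feature is asymptotically Poisson in class 0 and a different Poisson mixture in class 1, so any diverging number of queries suffices. Under (1), bounded neighborhoods, which are all that a node sees in a message-passing network [3], have the same limit law in both classes.

### 2.3. Strength of a path

Let $\mathbf T_{ab}:L^2(\mu_b)\to L^2(\mu_a)$ be the operator with kernel $\Delta$. Choose $\lambda\in(0,1)$ with $\Delta\ge-\lambda$. The kernel $1+\Delta/\lambda$ is doubly stochastic, so $\|\mathbf T_{ab}\|\le\lambda$.

For a word of features $w=a_0\dots a_r$, of length $|w|=r$, put

$$\mathbf T_w=\mathbf T_{a_0a_1}\cdots\mathbf T_{a_{r-1}a_r},\qquad \pi(w)=\pi(a_0)\prod_{i=1}^rQ(a_{i-1},a_i)\pi(a_i).$$

The *strength* of $w$, or of a path with these features, is $\|\mathbf T_w\|$. It equals 1 when $r=0$. For $r\ge1$, the kernel $T_w(\sigma,\sigma')$ of $\mathbf T_w$ is the mean of the product of $\Delta$ along the path, given the features and the two end types. We set it to 0 when the end types have the wrong features. It satisfies $\|\mathbf T_w\|\le\max|T_w|\le C\|\mathbf T_w\|$.

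The limiting mean number of paths of strength at least $\delta$ from a random node is

$$N(\delta)=\sum_{w:\ \|\mathbf T_w\|\ge\delta}\pi(w).$$

Take a word of strength at least $\delta\delta'$, and cut it where its strength first drops below $\delta$, if this happens. The remainder has strength at least $\delta'$. Hence $N(\delta\delta')\le CN(\delta)N(\delta')$, and Fekete's lemma gives a finite limit

$$\gamma=\lim_{\delta\to0}\frac{\log N(\delta)}{\log(1/\delta)}.$$

Equivalently, $\gamma$ is the infimum of the $t>0$ for which $S(t)=\sum_w\pi(w)\|\mathbf T_w\|^t$ is finite. Such series are studied through the pressure of matrix products [15]. Note that $N(\delta)\le S(t)\delta^{-t}$.

## 3. METHOD

### 3.1. Proposed algorithm

We set aside the set $U$ of the last $\lfloor n/\log n\rfloor$ nodes. For a seed $v\notin U$, let $\mathcal P_v$ be the set of self-avoiding paths from $v$ that avoid $U$ and have strength at least $\delta$. Strength decreases along a path, so $\mathcal P_v$ is found by extending paths until they become too weak. The sampled subgraph consists of all edges at the endpoints of these paths.

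Fix two types $\sigma,\sigma'$, and let $b=a(\sigma')$. For a path $P$ with word $w$, write $wb$ for $w$ followed by the letter $b$, and put

$$\chi_P=\operatorname{sgn}T_{wb}(\sigma,\sigma')\,\mathbf 1\{\|\mathbf T_{wb}\|\ge\delta\},\qquad c_x=\sum_{P\in\mathcal P_v\text{ ending at }x}\chi_P.$$

With $\bar A_{xy}=A_{xy}/Q(a_x,b)-1/n$, define

$$\varphi_{\sigma\sigma'}(v)=\sum_{y\in U}\sum_{x\ne x'}c_xc_{x'}\Big[\mathbf 1\{a_y=b\}\big(\bar A_{xy}\bar A_{x'y}-n^{-2}\big)+\pi(b)n^{-2}\Big]. \tag{2}$$

This is a centered, signed count of common neighbors. Our map is the scalar $\varphi=\sum_{\sigma,\sigma'}\varphi_{\sigma\sigma'}$.

A node $y$ outside the sampled subgraph contributes only the known constant term. Each sum over $x\ne x'$ is a square minus its diagonal. So $\varphi$ is computed in time nearly linear in the size of the sample.

```
Algorithm 1: GSA-φ with strongest-path sampling
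  Input: query access to a graph with node features
  Output: class 0 or 1
  Tools: the model parameters
  Hyperparameters: δ: strength cutoff, s: number of samples, t > γ
  z = 0
  for j = 1 : s do
      v ← uniform node outside U
      grow P_v, querying the endpoint of each path found
      z ← z + φ(v)/s
  Return 1 if z > δ^(-t) n^(-1/2) log² n, and 0 otherwise
```

### 3.2. Efficiency and optimality

**Theorem 1.** *Fix a model as in Section 2.2. For $\gamma\ge4$, let $\alpha=\gamma/(2\gamma-4)$.*

*(a) If $\gamma>4$, then for every $\varepsilon>0$ there are hyperparameters for which, w.h.p. in each class, Algorithm 1 is correct and uses at most $n^{\alpha+\varepsilon}$ queries and arithmetic operations.*

*(b) If $\gamma\ge4$, then for every $\varepsilon>0$, every algorithm with at most $n^{\alpha-\varepsilon}$ queries has advantage $o(1)$.*

*(c) If $\gamma<4$, every algorithm with $o(n)$ queries has advantage $o(1)$. Constant advantage thus requires $\Omega(n)$ queries.*

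For blind algorithms, an average over words takes the place of the strongest words. Let $\theta=\limsup_r(\mathbb E\|\mathbf T_w\|^2)^{1/r}$, where $w$ has length $r$ and independent letters of law $\pi$.

**Theorem 2.** *If $Q\equiv d\ge1$ and $d\theta^2<1$, every blind algorithm with $o(n)$ queries has advantage $o(1)$. For every $\varepsilon>0$, some such model has $\gamma>4$ and $\alpha<\frac12+\varepsilon$.*

| Model | Sampler | Queries |
|---|---|---|
| $\gamma>4$ | strongest paths (optimal) | $n^{\alpha+o(1)}$ |
| $\gamma=4$ | any | at least $n^{1-o(1)}$ |
| $\gamma<4$ | any | $\Omega(n)$ |
| $Q\equiv d$, $d\theta^2<1$ | any blind one (uniform, random walk, breadth-first) | $\Omega(n)$ |

**Table 1.** Per-graph cost of classification.

### 3.3. Proof of the upper bound

*Proof of Theorem 1(a).* We may assume $\alpha+\varepsilon<1$. Take $\beta<1/4$ slightly above $1/(2\gamma-4)$, and then $t$ slightly above $\gamma$, so that

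$$\beta(2\gamma-2-t)>\tfrac12,\qquad \beta t<\alpha+\tfrac\varepsilon3,\qquad 2\beta(t-\gamma)<\tfrac\varepsilon3. \tag{3}$$

Set $\delta=n^{-\beta}$ and $s=\lceil n^{\varepsilon/3}\rceil$. The seeds are distinct w.h.p., so we treat them as fixed distinct nodes. All paths in $\mathcal P_v$ have length $O(\log n)$.

**Step 1: counting paths.** Given the features, a fixed graph with $i$ independent cycles is present with probability at most $C^i\prod_ep_e$, in either class. To see this, bound $i$ factors $1+\Delta$ by $C$, and strip the leaves of the remaining forest using (1). In particular $\mathbb E|\mathcal P_v|\le N(\delta)\le C\delta^{-t}$.

Call $(P,P')\in\mathcal P_v\times\mathcal P_{v'}$ *tangled* if $P\cup P'$ has a cycle, or if $v\neq v'$ and the paths meet. We claim that

$$\mathbb E\,\#\{\text{tangled pairs}\}\le\delta^{-2t}n^{-1+o(1)}. \tag{4}$$

Fix $P$. An *excursion* is a maximal subpath of $P'$ with no edge and no inner node on $P$. The path $P'$ is determined by its excursions and its endpoint. Submultiplicativity gives $1\le\delta^{-t}\prod\|\mathbf T\|^t$, with the product taken over the excursions.

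Sum the weight $\|\mathbf T\|^t\prod_e p_e$ over the choices of one excursion, averaging over the new features. The result is at most $CS(t)\log^2n/n$ for an excursion that ends on $P$. At most one excursion ends elsewhere, and it gives at most $CS(t)\log n$. Each independent cycle is closed by an excursion of the first kind.

In a tangled pair, either some excursion ends on $P$, or $v'\ne v$ lies on $P$. The second case restricts $P$ to a fraction $O(\log n/n)$ of its possible positions. Summing over $P$ and over the number of excursions proves (4).

For each $(\sigma,\sigma')$, the quantity $R_v=\sum_xc_x^2$ is at most $|\mathcal P_v|$ plus the number of tangled pairs from $v$. By Markov's inequality, w.h.p.

$$\sum_{\text{seeds}}(|\mathcal P_v|+R_v)\le s\delta^{-t}\log n\le n. \tag{5}$$

All degrees are at most $\log n$ w.h.p., so the cost bound follows from (3).

**Step 2: the signal in class 1.** Put $Z_v=\sum_xc_x\Delta(\sigma_x,\sigma')$ and $Y_v=\mathbf 1\{\sigma_v=\sigma\}Z_v$. Consider a potential path from $v$ to $x$ with word $w$. By (1), given $\sigma_v=\sigma$,

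$$\mathbb E\big[\mathbf 1\{\text{the path is present}\}\,\Delta(\sigma_x,\sigma')\big]=T_{wb}(\sigma,\sigma')\prod_ep_e .$$

There are at least $cn^r$ potential paths of each relevant length $r$. Thus $\sum_{\sigma,\sigma'}\mathbb EY_v\ge c\delta(N(\delta)-1)$. We fix a pair $(\sigma,\sigma')$ with $\mathbb EY_v\ge\delta^{1-\gamma}n^{-o(1)}$.

An untangled pair of paths from $v$ has a common prefix $w_0$ followed by disjoint branches $w_1,w_2$. Its term in $Z_v^2$ vanishes unless $\|\mathbf T_{w_0}\|\|\mathbf T_{w_ib}\|\ge\delta$ for $i=1,2$. Conditioning on the type of the branching node, these pairs contribute to $\mathbb EZ_v^2$ at most

$$C\sum_{w_0}\pi(w_0)\Big(\sum_{w_1}\pi(w_1b)\|\mathbf T_{w_1b}\|\big(\|\mathbf T_{w_0}\|\|\mathbf T_{w_1b}\|/\delta\big)^{t-1}\Big)^2\le C\delta^{2-2t}.$$

For distinct seeds, disjoint potential paths give independent terms, and only a fraction $O(\log^2n/n)$ of the potential pairs of given lengths meet. Together with (4) and (3), this yields

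$$\operatorname{Var}\Big(\frac1s\sum_vY_v\Big)\le\frac{C\delta^{2-2t}}s+\delta^{-2t}n^{-1+o(1)}=o\big((\mathbb EY_v)^2\big).$$

By the Chebyshev and Cauchy–Schwarz inequalities, $\frac1s\sum_vZ_v^2\ge\delta^{2-2\gamma}n^{-o(1)}$ w.h.p.

**Step 3: the test.** Condition on the types and edges outside $U$, and assume (5). The terms of (2) are independent over $y$. Given $\sigma_y$, the $\bar A_{xy}$ are independent, with mean and second moment $O(1/n)$. Since $\sum_x|c_x|\le R_v\le n$, each term has second moment at most $CR_v^2/n^2$. By the triangle inequality, $z$ has conditional standard deviation at most $C\delta^{-t}n^{-1/2}\log n$.

In class 0 the conditional mean of $z$ is 0. In class 1 the conditional mean of each $\varphi_{\sigma\sigma'}(v)$ is at least $|U|n^{-2}(\mu(\sigma')Z_v^2-CR_v)$. So w.h.p. that of $z$ is at least

$$\delta^{2-2\gamma}n^{-1-o(1)}-C\delta^{-t}/n.$$

By (3), this exceeds the threshold of Algorithm 1 by a power of $n$. Chebyshev's inequality concludes the proof. □

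### 3.4. A second moment inequality for adaptive samplers

Fix the features and an algorithm that queries $q$ distinct nodes. In this section and the next, probabilities refer to class 0.

A query at $u$ *reveals*, one at a time, the pairs $uv$ with $v$ not yet queried. We orient these pairs $u\to v$. Put $\xi_e=(A_e-p_e)/(1-p_e)$. For a nonempty set of pairs $\Gamma$, put

$$c_\Gamma=\mathbb E\prod_{uv\in\Gamma}\Delta(\sigma_u,\sigma_v),$$

with independent $\sigma_v\sim\mu_{a_v}$, and set $c_\emptyset=0$. By (1), $c_\Gamma=0$ if $\Gamma$ has a leaf. The likelihood ratio of the transcript is

$$L=\mathbb E_\sigma\prod_{uv\text{ revealed}}\big(1+\xi_{uv}\Delta(\sigma_u,\sigma_v)\big)=1+\sum_{\Gamma\text{ revealed}}c_\Gamma\prod_{e\in\Gamma}\xi_e .$$

A *sink* of $\Gamma$ is a node of $\Gamma$ with no outgoing pair in $\Gamma$.

**Lemma 1.** *For every $\eta\in(0,1)$ there are constants $m\ge2$ and $\kappa\ge1$ with the following property. Let*

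$$W=\sum_{\Gamma\text{ revealed}}c_\Gamma^2\,(1+\eta)^{|\Gamma|}\,\kappa^{\#\mathrm{sinks}(\Gamma)}\prod_{e\in\Gamma}(A_e+p_e).$$

*If $q=o(n)$, then $\mathbb E[(L-1)^{2m}/W^{m-1}]\le1$ for large $n$, with the convention $0/0=0$.*

*Proof.* Let $m\ge2$ be an integer and $\Psi(x,X)=x^{2m}/X^{m-1}$. In every use below, $X=0$ implies $x=0$.

**Step 1: two scalar inequalities.** Let $A$ be Bernoulli with mean $p\le1/4$, let $\xi=(A-p)/(1-p)$, and put $K_1=2(1+\eta/3)^{2m}$. We claim that, for constants $C_1,\kappa$ depending only on $m$ and $\eta$,

$$\mathbb E\,\Psi\big(x+\xi y,\ X+(A+p)Y\big)\le(1+C_1p)\Psi(x,X)+K_1p\,\Psi(y,Y), \tag{6}$$

$$\mathbb E\,\Psi\big(x+\xi y,\ X+\kappa(A+p)Y\big)\le\Psi(x,X)+p\,\Psi(y,Y). \tag{7}$$

For (6), when $A=1$ we use $|x+y|\le\max\{(1+3/\eta)|x|,(1+\eta/3)|y|\}$. When $A=0$ we use $(x+\xi y)^2\le(1+4p)x^2+py^2$. The function $(z,X)\mapsto z^m/X^{m-1}$ on nonnegative arguments is convex and homogeneous of degree one, hence subadditive. This bounds the case $A=0$ by $(1+4p)^m\Psi(x,X)+p\Psi(y,Y)$, and (6) follows.

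For (7), it suffices to bound the left side of (6) by $\Psi(x,X)+Cp\Psi(y,Y)$, and then replace $Y$ by $\kappa Y$ with $\kappa^{m-1}\ge C$. The case $x=0$ follows from (6). Otherwise rescale to $x=X=1$, and write $\psi=\Psi(y,Y)$.

If $Y\ge2C_1$, apply (6) with $1+pY/2$ and $Y/2$ in place of $X$ and $Y$. This gives the bound $1+2^{m-1}K_1p\psi$.

If $Y<2C_1$, use $\mathbb E\xi=0$ and $\mathbb E|\xi|^j\le2p$ for $j\ge2$. This gives the bound

$$\frac{1+Cp(y^2+y^{2m})}{1+pY}.$$

Here $y^{2m}\le(2C_1)^{m-1}\psi$, and Young's inequality gives $Cy^2=C\psi^{1/m}Y^{1-1/m}\le Y+C'\psi$. This proves (7).

**Step 2: a supermartingale.** At any stage, for a set $B$ of unrevealed pairs, put

$$L_B=\sum_{\Gamma}c_{\Gamma\cup B}\prod_{e\in\Gamma}\xi_e,\qquad W_B=\sum_{\Gamma}c_{\Gamma\cup B}^2(1+\eta)^{|\Gamma|+|B|}\kappa^{j(\Gamma,B)}\prod_{e\in\Gamma}(A_e+p_e).$$

Here $\Gamma$ runs over the sets of pairs revealed so far, and $j(\Gamma,B)$ counts the sinks of $\Gamma$ outside the node set $V(B)$. Revealing $e=(u\to v)$ makes the following updates for $B\not\ni e$:

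$$L_B\leftarrow L_B+\xi_eL_{B\cup e},\qquad W_B\leftarrow W_B+\kappa^{\mathbf 1\{v\notin V(B)\}}(A_e+p_e)W_{B\cup e}.$$

Let $q_v\le q$ be the number of revealed pairs pointing to $v$, and define

$$\Phi=\sum_B\Psi(L_B,W_B)\prod_{e\in B}(K_1p_e)\prod_{v\in V(B)}(1+C_1d/n)^{q-q_v}.$$

When $e$ is revealed, the expected new term for $B$ is at most the sum of the old terms for $B$ and $B\cup e$. If $v\notin V(B)$, this follows from (7). If $v\in V(B)$, it follows from (6), because the increase of $q_v$ absorbs the factor $1+C_1p_e$. So $\Phi$ is a supermartingale. At the end, its term for $B=\emptyset$ is $(L-1)^{2m}/W^{m-1}$.

**Step 3: the initial value.** Since $q=o(n)$, each node factor is at most 2 for large $n$. Put $\zeta=4K_1(1+\eta)^{1-m}$, which tends to 0 as $m\to\infty$. Let $\tilde\sigma$ be an independent copy of the types given the features. Initially,

$$\Phi\le\sum_Bc_B^2\Big(\frac{\zeta d}n\Big)^{|B|}\le\mathbb E\exp\Big(\frac{\zeta d}n\sum_{u<v}\Delta(\sigma_u,\sigma_v)\Delta(\tilde\sigma_u,\tilde\sigma_v)\Big)-1 .$$

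Diagonalize the matrix $\Delta\otimes\Delta$. The inner sum is then at most $Cn$ plus a fixed linear combination of squares of sums of $n$ independent bounded variables. These variables are centered by (1). By Hoeffding's inequality, the right side is at most 1 once $\zeta$ is small enough. We choose $m$ accordingly. □

### 3.5. Subgraphs that a sampler can reach

A node is *discovered* once it is queried or listed as a neighbor. A *root* is a node queried before it was listed. Relabeling the input by a random feature-preserving permutation does not change the advantage. So we may assume that each root is uniform among the undiscovered nodes of the requested feature. We also assume that the feature frequencies are within $n^{-1/3}$ of $\pi$, which holds w.h.p.

Let $H$ be the oriented graph of revealed edges. The first edge pointing to a node is its *tree edge*, and all other edges of $H$ are *extra*. Tree edges form a forest, which we picture as pointing down.

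A *pattern* is a nonempty leafless set $\Gamma$ of revealed pairs, some of which are declared *jumps*, while the others must be edges of $H$. Patterns index the expansion of $\prod(A_e+p_e)$, with the jumps taking the factor $p_e$. Let $k_1$ count the extra edges that are not jumps, let $k_2$ count the jumps, and put $k=k_1+k_2$.

The remaining members of $\Gamma$ are tree edges. They split into *segments*, which are maximal downward paths whose inner nodes have degree 2 in $\Gamma$. Since $|\Gamma|-|V(\Gamma)|\le k$, at most $2k$ nodes have degree 3 or more. The bottom of a segment is such a node, or an end of an extra edge or jump. Distinct segments have distinct bottoms. So $\Gamma$ has at most $5k$ *pieces*, meaning segments, extra edges and jumps.

Each sink receives an extra edge or a jump, so there are at most $k$ sinks. Averaging over the inner types of the segments gives $|c_\Gamma|\le C^k\prod_P\|\mathbf T_P\|$. Hence, for a constant $C_0$,

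$$W\le W^*:=\sum_{\text{patterns}}C_0^k\prod_{\text{segments }P}\|\mathbf T_P\|^2(1+\eta)^{|P|}\prod_{\text{jumps }e}p_e. \tag{8}$$

**Lemma 2.** *Let $t>\gamma$ and $q\to\infty$. Assume either (I) $t=4$ and $q=o(n)$, or (II) $t>4$ and $q^{2-4/t}\le n^{1-c}$. There is $\eta\in(0,1)$ such that, for every constant $C_0$, $W^*\to0$ in probability.*

The idea is to traverse each segment once downward and once upward, and to take the geometric mean. Going up has no branching, so the whole weight $\|\mathbf T_P\|^4$ can be spent on the way down. This is where the exponent 4 comes from.

*Proof.* **Step 1: regularized strength.** Fix $t'\in(\gamma,t)$. Choose $\eta$ so that $(1+\eta)^{10t/4}\lambda^{t-t'}\le1$ and $(1+\eta)^{10}\lambda^3\le1$. For a constant $K\ge1$, let $\omega(w)$ be the maximum of

$$\prod_iK^{-1}\|\mathbf T_{w_i}\|^4(1+\eta)^{10|w_i|}$$

over all ways of cutting $w$ into consecutive words $w_i$ of positive length. Set $\omega(w)=1$ if $|w|=0$. For consecutive paths $P,P'$,

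$$\omega(P)\omega(P')\le\omega(PP')\le K\omega(P)\omega(P'),\qquad\omega(P)\le\lambda^{|P|}. \tag{9}$$

Also $\sum_w\pi(w)\omega(w)^{t/4}\le\sum_{j\ge0}(CS(t')/K)^j$, and we fix $K$ so that this is finite. After enlarging $C_0\ge1$, the term of a pattern in (8) is at most $C_0^kw_4^\circ(\Gamma)$, where

$$w_i^\circ(\Gamma)=\prod_{\text{segments}}\omega(P)^{1/2}(1+\eta)^{-i|P|}\prod_{\text{jumps}}p_e .$$

**Step 2: a bound valid for every sampler.** Draw a directed graph $D$ containing each arc $u\to v$ independently with probability $p_{uv}$. We answer each revealed pair $u\to v$ according to $D$. This gives the correct law, and $H\subseteq D$.

For a node set $V$, consider the forests in $D$ with root set $V$ and arcs directed away from the roots. Let $Y(V)$ be the maximum, over these forests, of $\sum_x\omega(P_x)^{t/4}$, where $P_x$ is the path from its root to $x$. The variable $Y(V)$ does not depend on the arcs pointing into $V$. We claim that

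$$\mathbb E\exp(cY(V))\le C^{|V|}. \tag{10}$$

Indeed, $Y(V)^j$ is at most the weighted count of $j$-tuples of paths whose union is such a forest. Compare with the Poisson branching forest rooted at $V$ whose offspring means are $Q(a,b)$ times the frequency of $b$. Each shape, with given features, has no more expected embeddings in $D$ than in that forest. So the moments of $Y(V)$ are at most those of a sum of $|V|$ independent variables $Z$, each being the sum of $\omega^{t/4}$ over one tree.

By Step 1, we can choose a generation $R$ whose weights $g_x=(K\omega(P_x))^{t/4}$ are at most 1 and have expected sum at most $1/4$, from every root feature. Let $N_R$ count the nodes of earlier generations. By (9), $Z\le N_R+\sum_xg_xZ_x$, where the $Z_x$ are conditionally independent subtree sums.

Take $C'\ge2\mathbb EN_R$ for all root features. Suppose $\mathbb E\exp(yZ_x)\le\exp(C'y)$ for $0\le y\le c$. Then

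$$\mathbb E\exp(yZ)\le\mathbb E\exp\Big(yN_R+C'y\sum_xg_x\Big)\le\exp\big(\tfrac34C'y+O(y^2)\big)\le\exp(C'y),$$

provided $c$ is small. Induction on the depth at which the tree is truncated proves (10).

**Step 3: loads.** Define

$$(\rho,\Lambda,\varepsilon_0)=\big(1,\,1,\,\sqrt{q/n}\big)\ \text{ in case I},\qquad\big(q^{4/t-1},\,\log^2n,\,q^{2-4/t}/n\big)\ \text{ in case II}.$$

In both cases $q/n\le\rho\varepsilon_0$, and $\varepsilon_0\Lambda^C\to0$ for every $C$.

Let $\omega(z,x)$ be the value of $\omega$ on the tree path from $z$ down to $x$. It is 1 if $x=z$, and 0 if there is no such path. Put $r_0(x)=1$ if $x$ is an end of an extra edge of $H$, and $r_0(x)=\rho$ otherwise. Define

$$r(z)=\sum_x\omega(z,x)r_0(x),\qquad\ell(z)=3+\frac{\deg_Hz+r(z)}\Lambda .$$

For a subgraph or node set $F$, write $\ell(F)$ for the sum of $\ell$ over its nodes.

Let $\mathcal E$ be the event that at most $3dq$ nodes are discovered and, in case II, that $\ell\le5$ everywhere. It holds w.h.p. The first condition and the bound $\max\deg_H\le\log n$ are Chernoff estimates.

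To bound $r$ in case II, note that (10) gives $Y(\{z\})\le C\log n$ for all $z$, w.h.p. Hölder's inequality then gives $\rho\sum_x\omega(z,x)\le C\log n$. The rest of $r(z)$ is at most the sum of $A_{xy}(\omega(z,x)+\omega(z,y))$ over the pairs revealed after both ends were discovered. The coefficients are predictable and at most 2. The sum of the conditional means is at most $C(q/n)\sum_x\omega(z,x)\le C\log n$. The martingale Chernoff bound and a union bound give $r(z)=O(\log n)$ for all $z$.

Now fix an oriented graph $F$ with $v$ nodes and $|F|$ arcs, and a set $J\subseteq V(F)$. Let $\mathcal E_J$ be the event that each node of $J$ is discovered as a root or through an arc outside $F$. For a small constant $\tau_0$, we claim that

$$\mathbb E\big[\mathbf 1_{\mathcal E\cap\mathcal E_J}\exp(\tau_0\ell(F))\ \big|\ F\subseteq D\big]\le C^{v+|F|}(\rho\varepsilon_0)^{|J|}. \tag{11}$$

While at most $3dq$ nodes are discovered, one query discovers $i$ specified nodes in this manner with conditional probability at most $(C/n)^i$. Summing over discovery times, $\mathcal E\cap\mathcal E_J$ has conditional probability at most $(Cq/n)^{|J|}$. This proves (11) in case II.

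In case I, assign each descendant of $V(F)$ to its nearest ancestor in $V(F)$, possibly itself. A node has at most one ancestor at each distance, so (9) gives

$$\sum_{z\in V(F)}r(z)\le\frac K{1-\lambda}Y(V(F)).$$

The sum of the degrees on $V(F)$ is at most $2|F|$ plus twice the number of other arcs of $D$ meeting $V(F)$. That number is dominated by $\mathrm{Bin}(2vn,d/n)$. Now (11) follows from (10) and Cauchy–Schwarz.

**Step 4: connected subgraphs.** For a large constant $m_1\ge2$, put

$$\tau=\frac{\tau_0}{2m_1},\qquad M_1=\Big(\frac\Lambda{\tau\eta}\Big)^5,\qquad M=4C_0M_1^2,\qquad\varepsilon_1=4dM\varepsilon_0^{1/4}=o(1).$$

We require $\tau\le\min\{1/12,\ (1-\lambda)\log(1+\eta)\}$. For a connected subgraph $F$ of $H$, possibly a single node, let

$$g(F)=(1+\eta)^{-|F|}M^{k_1(F)}\exp(2\tau\ell(F)),\qquad h(z)=\max_{F\ni z}g(F).$$

Then $h\ge1$ everywhere, and $h\le2$ at undiscovered nodes.

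Suppose $F$ has $v$ nodes, all discovered, and $i=|F|-v+1$ independent cycles. Let $J$ be the set of its nodes that receive no tree edge in $F$. Then $j=|J|\ge1$ and $k_1(F)=i+j-1$.

We count the choices of $F$ by a spanning tree, $i$ further edges and an orientation, and then choose $J$. Using $\mathbb P(F\subseteq D)\le(d/n)^{|F|}$, the bound $\binom{v^2}i\le\exp(v)v^i$, and (11), we get

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_Fv\,g(F)^{m_1}\Big]\le\sum_{v\le3dq}\ \sum_{i\ge0,\,j\ge1}Cn\big(C(1+\eta)^{-m_1}\big)^{v+i-1}\Big(\frac vn\Big)^i(\rho\varepsilon_0)^jM^{m_1(i+j-1)}.$$

Here $C$ does not depend on $m_1$, so we choose $m_1$ with $C(1+\eta)^{-m_1}\le1/2$. The terms with $i=0$ sum to $O(n\rho\varepsilon_0)$. Those with $i\ge1$ sum to $O(\rho\varepsilon_0M^{m_1})=o(1)$. By Markov's inequality, w.h.p.

$$g(F)\le1\text{ for every connected }F\text{ with a cycle},\qquad\sum_{z\text{ discovered}}h(z)^2\le n\rho\sqrt{\varepsilon_0}. \tag{12}$$

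Assume (12) from now on. Define $w_i$ like $w_i^\circ$, but with weight $p_{xy}h(x)h(y)$ for a jump $xy$.

Delete the jumps of a pattern $\Gamma$. Each remaining component $F$ contains either a cycle, so that $g(F)\le1$, or an end $z$ of a jump, so that $g(F)\le h(z)$. Multiplying over the components gives

$$w^\circ_{i+1}(\Gamma)\le(2/M)^{k}M^{k_2}\,w_i(\Gamma)\exp(-2\tau\ell(\Gamma)). \tag{13}$$

**Step 5: moves.** Fix a node set $V_0$. Let $r'$ be defined like $r$, but with $r_0$ raised to 1 on $V_0$, and put $\bar r=\min(1,r')$. From each node $z$ we allow four kinds of *moves*, with the following weights $f$:

- down a tree path of length $l\ge1$ to $x$: $\ \tau\eta\Lambda^{-1}(1+\eta)^{-l}\omega(z,x)\,\bar r(x)/\bar r(z)$;
- up to the ancestor at distance $l\ge1$: $\ \tau\eta(1+\eta)^{-l}$;
- across an extra edge: $\ \tau/\Lambda$;
- a jump to $x$: $\ \tau\nu(x)$.

Here $\nu(x)=h(x)^2/(2n\rho\sqrt{\varepsilon_0})$ if $x$ is discovered, and $\nu(x)=1/(2n)$ otherwise. By (12), $\sum_x\nu(x)\le1$.

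The first inequality of (9) shows that the downward moves from $z$ have total weight at most $\tau\max(1,r'(z))/\Lambda$. So all moves from $z$ have total weight at most $\tau\ell(z)+\tau(r'(z)-r(z))$. Moreover $\sum_z(r'(z)-r(z))\le|V_0|/(1-\lambda)$.

Given a set of starting nodes, call a set of moves $\mathcal M$ *accessible* if each of its moves begins at a node reachable from the starting nodes through $\mathcal M$. Then

$$\sum_{\mathcal M\text{ accessible}}\exp\big(-\tau\ell(\text{nodes reached})\big)\prod_{\mathcal M}f\le(1+\eta)^{|V_0|}. \tag{14}$$

To see this, keep each move independently with probability $f/(1+f)$. Consider the event that the kept moves beginning at reachable nodes are exactly $\mathcal M$. Its probability is $\prod_{\mathcal M}f$ times the product of $(1+f)^{-1}\ge\exp(-f)$ over all moves from reached nodes. These events are disjoint, which gives (14).

Each piece of a pattern gives two opposite moves. Let $\tilde f$ be the geometric mean of their weights. Let $X$ be a set of pieces of a pattern $\Gamma$ with the following property: every node that is the bottom of a segment of $X$, and the top of none, lies in $V_0$ or is an end of an extra edge or jump of $X$. Then

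$$M_1^{-k(\Gamma)}M^{k_2(X)}w_1(X)\le\varepsilon_1^{k_2(X)}\prod_X\tilde f. \tag{15}$$

Indeed, a segment contributes to $w_1(X)$ the factor

$$\frac{\sqrt\Lambda}{\tau\eta}\,\tilde f\,\sqrt{\bar r(\text{top})/\bar r(\text{bottom})}.$$

A bottom that is also a top cancels, and the remaining tops contribute at most 1. Each remaining bottom has $\bar r=1$, or is a discovered end of a jump and has $\bar r\ge\rho$. We therefore charge $\rho^{-1/2}$ to each discovered end of each jump.

Every jump $xy$ has a queried end, so its charged weight is at most $4d\varepsilon_0^{1/4}\sqrt{\nu(x)\nu(y)}$. Apart from this factor $4d\varepsilon_0^{1/4}$ for jumps, each piece contributes at most $\tilde f\Lambda/(\tau\eta)$. There are at most $5k(\Gamma)$ pieces, which proves (15).

**Step 6: reduction to cycles.** For a pattern $O$ that is a single cycle, put

$$\tilde w_i(O)=M_1^{-k(O)}M^{k_2(O)}w_i(O)\exp(-\tau\ell(O)).$$

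In a pattern $\Gamma$, choose one cycle $O_j$ in each 2-edge-connected component that has a cycle. Let $V_0$ be the set of nodes of these disjoint cycles, and $X$ the set of remaining pieces. Since $\Gamma$ is leafless, (15) applies to $X$. By (13), (15) and the first inequality of (9),

$$C_0^kw_4^\circ(\Gamma)\le\prod_j2^{-k(O_j)}\tilde w_3(O_j)\ \cdot\ \exp(-\tau\ell(\Gamma))\prod_X\tilde f.$$

Each component of $\Gamma$ contains a chosen cycle, and so does each side of each bridge. So $X$ becomes connected and bridgeless when $V_0$ is contracted to one node. Robbins' theorem [16] states that a connected bridgeless multigraph has a strongly connected orientation.

Such an orientation is consistent along each segment. Both it and its reverse turn $X$ into a set of moves accessible from $V_0$, and either set determines $X$. The product $\prod_X\tilde f$ is at most the average of the two products of weights. So by (14), for fixed cycles, the sum over $X$ contributes a factor at most $(1+\eta)^{|V_0|}$. This factor is absorbed by replacing each $2^{-k(O_j)}\tilde w_3(O_j)$ with $\tilde w_2(O_j)$. Therefore

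$$W^*\le\exp\Big(\sum_O\tilde w_2(O)\Big)-1. \tag{16}$$

**Step 7: summing over cycles.** First let $O$ have a jump. Apply (15) with $V_0=\emptyset$, and average over the two cyclic orientations. In each, remove one jump, landing at a node $z$ and having weight $\tau\nu(z)$. The remaining moves are accessible from $z$ and determine $O$. By (14),

$$\sum_{O\text{ with a jump}}\tilde w_1(O)\le\varepsilon_1\sum_z\tau\nu(z)\le\varepsilon_1. \tag{17}$$

For cycles without jumps, $\tilde w_2(O)\le w_2^\circ(O)$. Follow the sum of these $w_2^\circ(O)$ as the pairs are revealed. The last edge $e$ of a cycle is extra, and the weight of the cycle is known before $e$ is revealed. So the sum of the conditional mean increments is at most the sum of $w_2^\circ$ over the cycles with exactly one jump. By (13) and (17), this is at most $\varepsilon_1$ whenever (12) holds.

Stop just before this predictable sum exceeds $\varepsilon_1$, and apply Markov's inequality. The cycles without jumps then have total weight at most $\sqrt{\varepsilon_1}$ w.h.p. Finally, (16) gives $W^*\le\exp(\varepsilon_1+\sqrt{\varepsilon_1})-1=o(1)$ w.h.p. □

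### 3.6. Proof of the lower bounds

*Proof of Theorem 1(b) and (c).* Adding queries if necessary, assume $q\to\infty$. For (c), use case I of Lemma 2. For (b), use case II with $t$ close enough to $\gamma$.

In both cases (8) gives $W\to0$ in probability. Lemma 1 and Markov's inequality then give $L\to1$ in probability. The advantage is at most the total variation distance between the two laws of the transcript, which is $\mathbb E(1-L)_+\to0$. □

*Proof of Theorem 2.* Relabel the input uniformly at random. In class 0, the run of a blind algorithm is independent of the features. Choose $\theta'\in(\theta,1)$ with $d\theta'^2<1$, and average (8) over the features while keeping the run fixed.

Given the features at their ends, distinct segments have independent words, and each has mean squared strength at most $C\theta'^{|P|}$. So the conditional mean of $W$ is at most the sum $W^*$ of a model with one feature and strength $\theta'^{|P|/2}$, with a larger $C_0$. Such a model is given by uniform types $\pm1$ and $\Delta=\sqrt{\theta'}\,\sigma\sigma'$, and it has $\gamma<4$.

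Lemma 2 and the conditional Markov inequality give $W\to0$ in probability. Lemma 1 concludes as before. The models with $\alpha$ close to $1/2$ are constructed in Section 4.2. □

## 4. EXAMPLES

### 4.1. Two hidden communities

Let a type consist of a feature and an independent uniform sign. Let $\Delta$ be $\lambda_{ab}$ times the product of the two signs, with $|\lambda_{ab}|<1$. Strength is then multiplicative, and

$$\gamma=\inf\big\{t>0:\ \big(Q(a,b)\pi(b)|\lambda_{ab}|^t\big)_{a,b}\text{ has spectral radius below }1\big\}.$$

For instance, take $Q\equiv d>1$ and $\lambda_{ab}=\sqrt{\lambda_a\lambda_b}$ with $0<\lambda_a<1$. Then $\gamma$ solves $d\sum_a\pi(a)\lambda_a^\gamma=1$. Every feature enters this equation, so the optimal sampler does more than select the most informative feature. With a single feature, the condition $\gamma>4$ reduces to $d\lambda_a^4>1$.

### 4.2. Features during sampling against features after sampling

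In the model above, take $Q\equiv4$ and two equally likely features. Let $\lambda_{11}=\lambda\in(0,1)$, and let all other $\lambda_{ab}$ be 0. Then

$$\theta=\lambda^2/2,\qquad d\theta^2=\lambda^4<1,\qquad\gamma=\frac{\log2}{\log(1/\lambda)}.$$

As $\lambda\to1$, we have $\gamma\to\infty$ and $\alpha\to1/2$, which completes the proof of Theorem 2. At $\lambda=0.99$, Algorithm 1 needs at most $n^{0.52}$ queries. Uniform, random walk and breadth-first sampling all need $\Omega(n)$, whatever map and classifier follow them.

## 5. CONCLUSION

We determined the query exponent for deciding whether node features explain a sparse block model with fixed positive parameters. When $\gamma>4$, GSA-$\varphi$ attains it with one scalar map, provided the features guide the sampler. When $\gamma<4$, any successful algorithm must query a constant fraction of the nodes. Passing the features only to the final classifier can nearly square the cost.

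Our algorithm assumes known parameters, and we did not determine the $n^{o(1)}$ factor when $\gamma\ge4$. When both classes have hidden labels over the same $(\pi,Q)$, the lower bounds of Theorem 1 apply with the larger of the two values of $\gamma$, by the triangle inequality. The exact exponent for every such pair is not settled here.
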